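# THE *p*-COVERAGE PROBLEM ON THE REAL LINE IN $O(n\log n)$ TIME, WITH AN EXTENSION TO TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** *In the $p$-coverage problem at most $p$ facilities are opened among $n$ client locations, so as to minimize setup costs plus penalties for uncovered clients. For arbitrary non-negative radii, setup costs and penalties, we solve the problem on the real line by a deterministic real-RAM algorithm in $O(n\log n)$ time, whatever the value of $p$. We show that this is optimal in the algebraic computation tree model for every $p\ge1$. The solution on the line is also used to solve the problem on a tree with $n$ vertices and $\ell$ leaves in $O(\min\{p,\ell\}^2\,n\log n)$ time.*

**OR/MS subject classification:** Analysis of algorithms, computational complexity: matching upper and lower bounds; Dynamic programming: restriction of the state space by proximity; Facilities/equipment planning, location, discrete: coverage on lines and trees

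## 0. Introduction

Van Hoesel and Wagelmans (1991) solve the $p$-coverage problem on the real line in $O(pn\log n)$ time. Like Hassin and Tamir (1991), they dualize the bound on the number of facilities. They then visit the breakpoints of the Lagrangean function one at a time. Chen and Wang (2014) obtained subquadratic bounds by viewing the problem as a shortest path problem with a prescribed number of edges in a graph with Monge weights. Chi and Lian (2026) recently solved that path problem in $O(n\log n)$ time, provided that a weight can be evaluated in constant time. In the coverage problem a weight is a two-dimensional range sum, for which the standard structures take $O(\log n)$ time. Their theorem therefore gives a worst-case bound of $O(n\log^2n)$.

For trees, the best bound known to us for general $p$ is $O(pn^2)$; see Megiddo, Zemel and Hakimi (1983) and Tamir (1996). Spoerhase (2010) solves the case of a single facility without setup costs in $O(n\log n)$ time. Shah and Farach-Colton (2002) give near-linear algorithms for problems without a bound on the number of facilities. For the related $p$-median problem with fixed $p$, Benkoczi and Bhattacharya (2005) obtain $O(n\log^{p+2}n)$.

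We prove that the $p$-coverage problem on a tree with $n$ vertices and $\ell$ leaves can be solved deterministically in time
$$O(\min\{p,\ell\}^2\,n\log n).$$
On the line, and on trees with a bounded number of leaves, this is $O(n\log n)$ for every $p$, which is optimal for algebraic computation trees. On general trees it improves on $O(pn^2)$ whenever $\min\{p,\ell\}=o(n/\log n)$.

The problem is stated in Section 1, and Section 2 contains the exchange argument on which our algorithms rest. Section 3 treats the relaxed problem on the line. In Section 4 we show that $O(\log n)$ linear-time rounds suffice to find an optimal multiplier (Theorem 1). On a tree such a multiplier need not exist. We prove in Section 5 that a suitable line problem nevertheless predicts, within $O(\ell)$, how an optimal solution distributes its facilities, and we derive the tree algorithm from this (Theorem 2). The lower bound is given in Section 6 (Theorem 3), and Section 7 closes with some remarks.

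## 1. Problem description

We are given a tree with vertex set $V$, where $|V|=n\ge2$. It has $\ell$ leaves and positive edge lengths, which induce a distance $d$. Each vertex $v$ is a potential facility site with setup cost $c_v\ge0$. It is also a client with radius $r_v\ge0$ and penalty $b_v\ge0$. A set $S$ of open facilities *covers* $v$ if it meets
$$N_v=\{u\in V: d(u,v)\le r_v\}.$$
For a set $X$ of clients, let
$$f_X(S)=\sum_{u\in S}c_u+\sum_{v\in X:\ N_v\cap S=\emptyset}b_v ,$$
and put $f=f_V$. Given $1\le p\le n$, the *$p$-coverage problem* is to minimize $f(S)$ subject to $|S|\le p$. An infinite penalty can be replaced by a number exceeding the sum of all finite costs. Arithmetic operations and comparisons on real numbers take unit time, as do the usual word operations on indices.

The problem on the real line is the case in which the tree is a path. Sorting and binary search bring it into the following *interval form* in $O(n\log n)$ time: the path is $1,\ldots,n$, and each $N_v$ is an interval containing $v$, given by its endpoints. Sections 2 to 4 use only that $N_v$ is connected and contains $v$, so they apply to any instance in interval form.

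For $U\subseteq V$ we write $X(U)=\{v:N_v\subseteq U\}$. Observe that $X(U)\subseteq U$.

Lagrangean relaxation does not suffice on trees. Consider a star with three leaves, unit edge lengths, unit radii and all penalties equal to 7. Let the setup cost be 10 at the centre and 1 at each leaf. The optimal values for $p=1,2,3$ are $10$, $9$ and $3$. Since $9>(10+3)/2$, an optimal solution for $p=2$ minimizes $f(S)+\lambda|S|$ for no value of $\lambda$.

## 2. Moving a facility from one solution to another

A *corridor* is a path in the tree whose inner vertices have degree 2. On the line, every interval is a corridor. The next lemma is a two-sided form of the path swapping used for Monge weights by Aggarwal, Schieber and Tokuyama (1994). We need it for two solutions that are evaluated with different client sets.

**Lemma 1** Let $J$ be a corridor, and let $X$ and $Y$ be client sets containing $X(J)$. Suppose that $|S\cap J|\ge|T\cap J|+3$. Then $J$ has a subpath $M$ such that the sets
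$$S'=(S\setminus M)\cup(T\cap M),\qquad T'=(T\setminus M)\cup(S\cap M)$$
satisfy $|S'|=|S|-1$, $|T'|=|T|+1$ and
$$f_X(S')+f_Y(T')\le f_X(S)+f_Y(T).\tag{1}$$

**Proof** Number the vertices of $J$ consecutively from 1, and let
$$D(j)=|S\cap[1,j]|-|T\cap[1,j]|,\qquad D(0)=0.$$
For a value $t\ge1$ attained by $D$, let $j_t$ be the first index at which it is attained. Then $j_t\in S\setminus T$ and $D(j_t-1)=t-1$. For $t\ge2$, let $k_t$ be the last element of $S\cup T$ before $j_t$. We have
$$j_{t-1}\le k_t<j_t,\qquad D(k_t)=t-1,\qquad k_t\in S.\tag{2}$$
The last statement holds because $k_t\in T\setminus S$ would give $D(k_t-1)=t$, contrary to the choice of $j_t$.

Take $M=[j_2,k_3]$. Then $|S\cap M|-|T\cap M|=D(k_3)-D(j_2-1)=1$, which gives the cardinalities. The setup costs on the two sides of (1) are equal. For the penalty of a client $v$ there are three cases.

- If $N_v$ misses $M$, nothing changes.
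- Suppose that $N_v$ meets $M$ and contains $k_2$ or $j_3$. Being connected, it contains both $k_2\in S'$ and $j_2\in T'$, or both $j_3\in S'$ and $k_3\in T'$. Hence $v$ contributes nothing to the left side of (1).
- Otherwise $N_v$ lies strictly between $k_2$ and $j_3$, because $J$ is a corridor. Then $v\in X\cap Y$, and $N_v$ meets $S\cup T$ only inside $M$. So $S'$ covers $v$ exactly when $T$ does, and $T'$ covers $v$ exactly when $S$ does. The contributions to the two sides are equal. □

## 3. Solving the relaxed problem on the line

In this section and the next, the instance is in interval form. For an interval $U$ write $f^U=f_{X(U)}$. For $\lambda\ge0$, a set $S\subseteq U$ is *$\lambda$-optimal in $U$* if it minimizes $f^U(S)+\lambda|S|$ over the subsets of $U$. The words *smallest* and *largest* refer to cardinality among such sets.

**Lemma 2** Let $J\subseteq U\cap U'$, where all three sets are intervals, and let $\lambda\ge\mu\ge0$. Let $S$ be $\lambda$-optimal in $U$, and let $T$ be $\mu$-optimal in $U'$. If $S$ is smallest or $T$ is largest, then
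$$|S\cap J|\le|T\cap J|+2 .$$

**Proof** Otherwise Lemma 1 gives $S'\subseteq U$ and $T'\subseteq U'$ with
$$f^U(S')+\lambda|S'|+f^{U'}(T')+\mu|T'|\le f^U(S)+\lambda|S|+f^{U'}(T)+\mu|T|-(\lambda-\mu).$$
Thus $S'$ is $\lambda$-optimal and smaller than $S$, and $T'$ is $\mu$-optimal and larger than $T$. This is a contradiction. □

The next fact is standard for Monge weights. We include the short proof.

**Lemma 3** Let $S$ and $T$ be $\lambda$-optimal in $U$, and let $q$ be an integer with $|T|\le q\le|S|$. Then a $\lambda$-optimal set with $q$ elements can be found in $O(|U|)$ time.

**Proof** Assume $|T|<q<|S|$, and use the notation of (2) with $J=U$ and $t=q-|T|+1$. Exchange the parts of $S$ and $T$ from $j_t$ onwards. The new set that begins like $S$ has $|T|+D(j_t-1)=q$ elements.

A client whose interval contains $k_t$ and $j_t$ is covered by both new sets. Any other interval meets $S\cup T$ on at most one side of the cut, so its client is covered by as many of the two sets as before. The sum of the two objective values does not increase, and hence both new sets are $\lambda$-optimal. □

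The dynamic program in the next proof, with its dominance rule and its representation by differences, is that of Hassin and Tamir (1991) and Van Hoesel and Wagelmans (1991). For equal setup costs, a linear-time algorithm is given by Brank and Hočevar (2026).

We use the following result of Gabow and Tarjan (1985). If all unions take place along the edges of a tree on $s$ elements that is known in advance, then $m$ union and find operations can be executed on-line in $O(m+s)$ time and $O(s)$ space.

**Lemma 4** A smallest and a largest $\lambda$-optimal set in $U$ can be found in $O(|U|)$ time and space.

**Proof** Renumber so that $U=[1,s]$, and group the at most $s$ clients of $X(U)$ by their right endpoints. For $0\le k\le j\le s$, let $Z_j(k)$ be the least value of $f^{[1,j]}(S)+\lambda|S|$ over the sets with largest element $k$. Here $k=0$ stands for the empty set. Then $Z_0(0)=0$ and
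$$Z_j(j)=c_j+\lambda+\min_{k<j}Z_{j-1}(k),$$
$$Z_j(k)=Z_{j-1}(k)+\sum_{v:\ N_v=[a,j],\ a>k}b_v\qquad(k<j).$$
The optimal value is $\min_kZ_s(k)$, and an optimal set is recovered from the stored minimizers.

Stage $j$ appends the candidate $j$. For each interval $[a,j]$, it then adds a non-negative amount to all candidates $k<a$. A candidate whose value is at least that of a later candidate can therefore be discarded for good. The remaining *live* candidates have strictly increasing values, so the first of them attains the minimum. We keep them in a linked list and store the first value, the last value, and the differences between neighbours.

To process a client $v$ with $N_v=[a,j]$, find the last live $k<a$. If it exists, add $b_v$ to the first value and subtract $b_v$ from the difference following $k$. That difference exists because $j$ is live. Whenever this step or an append produces a non-positive difference, discard the candidate on its left, update the stored numbers, and repeat if necessary.

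Each candidate is discarded at most once, at constant cost. To find $k$, we maintain the sets that consist of a live candidate, or a sentinel $-1$, together with the discarded candidates immediately after it. All unions are along the edges of a path, so the total time is $O(s)$.

Finally, replace $c_j+\lambda$ by the pair $(c_j+\lambda,1)$ and $b_v$ by $(b_v,0)$, and compare pairs lexicographically. The same algorithm then returns a smallest set. The pairs $(c_j+\lambda,-1)$ give a largest one. □

## 4. Solving the *p*-coverage problem on the line

It suffices to find $\lambda\ge0$ and a set $S$ with $p$ elements that is $\lambda$-optimal in $V$. Indeed, every $S'$ with $|S'|\le p$ then satisfies
$$f(S)\le f(S')+\lambda(|S'|-p)\le f(S').\tag{3}$$

We consider the same task for any interval $U$ and target cardinality $q$. A *bracket* for $(U,q)$ consists of numbers $0\le\alpha<\beta$, a smallest $\alpha$-optimal set $A$ and a largest $\beta$-optimal set $B$, both in $U$, such that $|B|<q<|A|$. Its *width* is $|A|-|B|$.

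To *probe* a value $\lambda\in(\alpha,\beta)$, compute a smallest $\lambda$-optimal set $S$ and a largest one $T$.

- If $|S|\le q\le|T|$, the probe *succeeds*, and Lemma 3 yields a $\lambda$-optimal set with $q$ elements.
- If $|S|>q$, replace $(\alpha,A)$ by $(\lambda,S)$.
- If $|T|<q$, replace $(\beta,B)$ by $(\lambda,T)$.

A probe takes $O(|U|)$ time, and an unsuccessful probe leaves a bracket. Narrow brackets can be handled by the method of Eisner and Severance (1976).

**Lemma 5** Given a bracket of width $\omega$ for $(U,q)$, a value $\lambda\in(\alpha,\beta)$ and a $\lambda$-optimal set with $q$ elements can be found in $O(\omega|U|)$ time.

**Proof** Let $\lambda=(f^U(B)-f^U(A))/\omega$, the value at which $A$ and $B$ are equally good. Since $B$ is not $\alpha$-optimal and $A$ is not $\beta$-optimal, we have $\alpha<\lambda<\beta$. Probe $\lambda$.

Suppose that $A$ is replaced by a set $S$ with $|S|\ge|A|$. Adding $(\lambda-\alpha)|A|\le(\lambda-\alpha)|S|$ to $f^U(A)+\alpha|A|\le f^U(S)+\alpha|S|$ shows that $A$ is $\lambda$-optimal. Then so is $B$, which is impossible because $S$ is smallest. In the same way, replacing $B$ by a set $T$ with $|T|\le|B|$ would make $B$, and hence $A$, $\lambda$-optimal, although $T$ is largest.

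An unsuccessful probe therefore reduces the width, and repeating the step leads to success within $\omega$ probes. □

For a wide bracket we cut the line into blocks whose own brackets have bounded width. Each block proposes a multiplier, and we probe the median proposal. Chi and Lian (2026) also solve blocks separately, and Lemma 2 plays the part of their Lemma 4.6. They merge fixed blocks from the bottom up, using matrix searching. Our blocks are chosen afresh in every round, and no Monge weight is evaluated.

**Lemma 6** Given a bracket of width $\omega\ge20$ for $(V,p)$, one can find in $O(n)$ time a value in $(\alpha,\beta)$ whose probe either succeeds or leaves a bracket of width at most $39\omega/40$.

**Proof** Let $t=\lfloor\omega/20\rfloor$, so that $t\ge1$ and $t\ge\omega/40$. Cut the line after the first indices $j$ at which $|A\cap[1,j]|-|B\cap[1,j]|$ reaches $20,40,\ldots,20t$. This gives $t$ *blocks* and a possibly empty remainder. For a block $J$ put
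$$q_J=|B\cap J|+10=|A\cap J|-10 .$$

Compute a smallest $\alpha$-optimal set $A_J$ and a largest $\beta$-optimal set $B_J$ in $J$. Lemma 2, applied in both directions with equal multipliers, gives
$$\bigl||A_J|-|A\cap J|\bigr|\le2,\qquad\bigl||B_J|-|B\cap J|\bigr|\le2 .$$
These sets therefore form a bracket for $(J,q_J)$ of width at most 24. In $O(|J|)$ time, Lemma 5 yields $\lambda_J\in(\alpha,\beta)$ and a set with $q_J$ elements that is $\lambda_J$-optimal in $J$.

Let $\lambda$ be a median of the $\lambda_J$, so that at least $t/2$ of them are at most $\lambda$ and at least $t/2$ are at least $\lambda$. With linear-time selection (Blum et al., 1973), the work so far is $O(n)$.

Suppose that the probe of $\lambda$ replaces $A$ by the smallest $\lambda$-optimal set $S$. By Lemma 2, $|S\cap J|\le|A\cap J|+2$ holds for every block and for the remainder. For a block with $\lambda_J\le\lambda$, the same lemma gives $|S\cap J|\le q_J+2$, which is smaller by 10. Hence
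$$|S|\le|A|+2(t+1)-5t\le|A|-t .$$

Suppose instead that $B$ is replaced by the largest $\lambda$-optimal set $T$. Now Lemma 2 gives $|T\cap J|\ge|B\cap J|-2$ for every block and for the remainder, and $|T\cap J|\ge q_J-2$ if $\lambda_J\ge\lambda$. Hence
$$|T|\ge|B|-2(t+1)+5t\ge|B|+t .$$
In both cases the width drops by at least $t$. □

**Theorem 1** For every $p$, the $p$-coverage problem on the real line, or in interval form, can be solved deterministically in $O(n\log n)$ time and $O(n)$ space.

**Proof** Let $\alpha=0$, and compute a smallest $0$-optimal set $A$ in $V$. If $|A|\le p$, it is optimal. Otherwise take $\beta=1+\sum_vb_v$, for which $B=\emptyset$ is the only $\beta$-optimal set. This is a bracket of width at most $n$.

After $O(\log n)$ applications of Lemma 6, either a probe has succeeded or the width is below 20. In the latter case Lemma 5 finishes in $O(n)$ time. The resulting set is optimal by (3). Only the current bracket is kept from one round to the next. □

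## 5. Solving the *p*-coverage problem on a tree

Root the tree at a leaf. For each vertex with children, call one child with a largest subtree *heavy* and the others *light*. Number the vertices in preorder, visiting the heavy child first. In this section an *interval* is a set of vertices with consecutive numbers.

Delete the edges from every vertex with two or more children to its children. The components are corridors, and each is an interval numbered in path order. Each ends below in a childless vertex or in a branching vertex, so there are at most $2\ell-1$ of them. Let $Y$ be the union of the sets $X(J)$ over these components $J$.

A client $v\in J$ belongs to $Y$ exactly when $r_v$ is less than its distance to $V\setminus J$. That distance is attained through an end of $J$. Thus $Y$ can be found in linear time, and the intervals $N_v$ for $v\in Y$ can be found by binary search. Give each client $v\notin Y$ the interval $\{v\}$ and penalty zero. Minimizing $f_Y$ is then a problem in interval form, and Theorem 1 yields in $O(n\log n)$ time a set $T$ that minimizes $f_Y$ subject to $|T|\le p$.

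The ignored clients may carry arbitrarily large penalties, so $f(T)$ can be far from optimal. However, $T$ has nearly the right number of facilities everywhere.

**Lemma 7** The $p$-coverage problem on the tree has an optimal solution $S$ such that every interval $I$ satisfies
$$\bigl||S\cap I|-|T\cap I|\bigr|\le4\ell+2 .$$

**Proof** Choose an optimal $S$ whose symmetric difference with $T$ is smallest, and write $e(W)=|S\cap W|-|T\cap W|$. Fix $I$, and split the components at the two ends of $I$. This partitions $V$ into at most $2\ell+1$ corridors $J$, each lying inside or outside $I$, and each with $X(J)\subseteq Y$.

Suppose that $e(I)>4\ell+2$. Then one of these corridors $J\subseteq I$ has $e(J)\ge3$. Apply Lemma 1 on $J$, with objective $f$ for $S$ and $f_Y$ for $T$. If $|T|<p$, both new sets have at most $p$ elements.

If $|T|=p$, then $e(V)\le0$, so $e(V\setminus I)<-(4\ell+2)$. Some corridor $J'$ outside $I$ therefore has $e(J')\le-3$. The first exchange did not affect $J'$. A second application of Lemma 1, on $J'$ and with the roles reversed, restores both cardinalities.

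In either case we obtain sets $S''$ and $T''$ with at most $p$ elements each and with
$$f(S'')+f_Y(T'')\le f(S)+f_Y(T).$$
Since $f_Y(T'')\ge f_Y(T)$, the set $S''$ is optimal. It agrees with $T$ on the exchanged subpaths, on which $S$ and $T$ were not identical, and it agrees with $S$ elsewhere. So it is closer to $T$ than $S$ is, a contradiction.

If $e(I)<-(4\ell+2)$, first move a facility from $T$ to $S$ inside $I$. If $|S|=p$, then $e(V)\ge0$, and a facility can be moved back outside $I$. The same contradiction follows. □

We will use Lemma 7 to limit the states of a dynamic program, as is done with proximity bounds in integer programming (cf. Eisenbrand and Weismantel, 2020). The dynamic program must therefore be short, and each intermediate result must count the facilities in only a few intervals. It is convenient to construct it symbolically first.

A *table* with *scope* $W\subseteq V$ is a function from the subsets of $W$ to $\mathbb R\cup\{\infty\}$. A table with empty scope is just a number. We define
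$$(g\oplus h)(S)=\min\{g(S),h(S)\}\quad\text{if the scopes are equal,}$$
$$(g\otimes h)(S)=g(S\cap W)+h(S\cap W')\quad\text{if the scopes }W,W'\text{ are disjoint.}$$
The product has scope $W\cup W'$. Both operations are associative and commutative, $\otimes$ distributes over $\oplus$, and $g\oplus g=g$.

A *program* is a list of tables. Each entry is identically $\infty$, or is given explicitly and has a scope of at most one vertex, or is the sum or product of two earlier entries. In the last case only the operation and two pointers are stored.

**Lemma 8** In $O(n\log n)$ time one can construct a program of length $O(n\log n)$ with the following properties:

(a) every scope is a union of at most two intervals;

(b) the program contains a table $H$ with scope $V$ such that $H(\emptyset)=\infty$ and $H(S)=f(S)$ for $S\ne\emptyset$.

The recurrences in the proof are of the usual kind for location problems on trees (cf. Tamir, 1996). As in Shah and Farach-Colton (2002), the distance to an outside facility is treated as a continuous argument. The evaluation combines heavy paths (Sleator and Tarjan, 1983), the merging bound of Brown and Tarjan (1979), and standard delayed updates in a binary tree.

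**Proof** *Recurrences.* Let $\delta(v)$ be the distance from the root to $v$, and let $\theta_v=r_v-\delta(v)$. Let $W$ be a connected set. Its *top* is its vertex nearest the root.

A *clustering* of $W$ with centres $S\subseteq W$ is a partition of $W$ into connected parts, each containing exactly one centre. Its cost is the setup cost of $S$ plus the penalties of those $x\in W$ whose centre is not in $N_x$. In an *open clustering* the part containing the top has no centre, and all other parts are as before. Its cost depends on a real parameter $t$: a member $x$ of the top part pays $b_x$ exactly when $t>\theta_x$.

We define three kinds of tables with scope $W$. The value of each at $S$ is a least cost with centres $S$, or $\infty$ if there is no such partition:

- $P_W(u)$, for $u\in W$, ranges over the clusterings in which the top has centre $u$;
- $H_W=\bigoplus_{u\in W}P_W(u)$ ranges over all clusterings;
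- $Q_W(t)$ ranges over the open clusterings with parameter $t$.

Put $\bar Q_W(t)=Q_W(t)\oplus H_W$. As functions of $t$, both $Q_W$ and $\bar Q_W$ are step functions whose breakpoints are among the $\theta_x$ with $x\in W$. For a single vertex all these tables are explicit.

The table $H=H_V$ satisfies (b). Every clustering with centres $S$ costs at least $f(S)$. Conversely, if $S\neq\emptyset$, assign each vertex to a nearest element of $S$, breaking ties by number. If $x$ is assigned to $u$, then so is every vertex on the path from $x$ to $u$. The parts are therefore connected, and the cost is $f(S)$.

Now let $W$ have top $v$, and let $W'$ be the full subtree of a child of $v$, disjoint from $W$. Write $t_u=\delta(u)-2\delta(v)$. If one of $u,x$ is in $W$ and the other is in $W'$, then $d(u,x)=t_u+\delta(x)$. Thus $u\notin N_x$ exactly when $t_u>\theta_x$. Distinguishing whether the edge between $W$ and $W'$ lies within a part, we get
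$$Q_{W\cup W'}(t)=Q_W(t)\otimes\bar Q_{W'}(t),\tag{4}$$
$$P_{W\cup W'}(u)=P_W(u)\otimes\bar Q_{W'}(t_u)\qquad(u\in W),\tag{5}$$
$$P_{W\cup W'}(u)=P_{W'}(u)\otimes Q_W(t_u)\qquad(u\in W').\tag{6}$$

*Order of evaluation.* The edges to heavy children partition $V$ into *heavy paths*. We process these in reverse preorder of their tops. Consider one of them, and let the subtree of its top have $L$ vertices. We maintain a current set $C$ and two arrays of tables with scope $C$.

The first array has a cell for each of the $L$ vertices, ordered by $\delta$ with ties broken by number. Cell $u$ holds $P_C(u)$ if $u\in C$, and $\infty$ otherwise. The second array has a cell for each of the at most $L+1$ ranges into which the $\theta$-values of these vertices divide the real line. It holds $Q_C$ or $\bar Q_C$. Initially $C=\emptyset$, and all cells of the second array hold 0.

For each vertex $v$ of the path, from the bottom upwards, we add $\{v\}$ to $C$ and then add the subtrees of the light children of $v$ in preorder. We call these added sets *pieces*. At this point $C$ is the subtree of $v$, and we *close* it by replacing $Q_C$ with $\bar Q_C$. After the last closing we read out all cells, for use on a later path.

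A piece $G$ comes with its tables $P_G(u)$ and with a step function $R_G$, both in sorted order. Here $R_G=Q_G$ for the piece $\{v\}$, and $R_G=\bar Q_G$ for a light subtree. In both cases (4)–(6) prescribe the same three steps, which are also correct when $C$ is empty.

1. For each $u\in G$, read the second array at $t_u$ and multiply the result by $P_G(u)$.
2. In the first array, put these products in the cells $u\in G$, and multiply every other cell $u$ by $R_G(t_u)$.
3. Multiply the second array pointwise by $R_G$.

If $|G|=s$, each of steps 2 and 3 divides an array into $O(s)$ runs of consecutive cells. To every cell of a run it applies the same map
$$x\longmapsto(g\otimes x)\oplus h .\tag{7}$$
Here $g$ has scope $G$, and $h$ has the new current set as its scope. Multiplication is the case $h=\infty$, and overwriting is the case $g=\infty$. Closing also has this form, with one run, $g=0$ of empty scope, and $h=H_C$. Reading $s$ cells is treated as applying the identity map, with each of those cells as a run of its own.

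The runs are located by searching for $O(s)$ sorted keys in a sorted array of length $O(L)$. If each search proceeds by doubling from the previous position, concavity of the logarithm bounds the total time by
$$O\bigl(s(1+\log(L/s))\bigr).\tag{8}$$

*Delayed updates.* The map $(g,h)$ followed by the map $(g',h')$ is again of the form (7), with coefficients
$$\bigl(g'\otimes g,\ (g'\otimes h)\oplus h'\bigr).$$
If a composite map leads from the current set $C_1$ to a later current set $C_2$, its coefficients have scopes $C_2\setminus C_1$ and $C_2$. Hence all operations in a composition are defined. Moreover, a map (7) commutes with non-empty $\oplus$-sums.

Place a balanced binary tree over each array. Every node stores the sum of its cells as of its last visit. Two siblings are always visited together. An inner node also stores a *pending map*, which takes each of its cells from the time of its children's last visit to the time of its own last visit.

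An update starts at the root, which is always up to date. If all cells of the visited node lie in one run, we apply that run's map to the stored sum and, at an inner node, append it to the pending map. Otherwise we first pass the pending map to both children in the same way, which brings them up to date. We then update both children recursively, recompute the sum, and reset the pending map to the identity.

This procedure preserves the meaning of the stored data. In particular, $H_C$ is available at the root of the first tree, and a cell that forms a run of its own is up to date after the update. Each visit adds $O(1)$ entries to the program.

The nodes at which the recursion continues lie on $O(s)$ paths from the root. The first $\lceil\log s\rceil$ levels contain $O(s)$ nodes in total. Each of the remaining $O(1+\log(L/s))$ levels contains $O(s)$ visited nodes. So (8) bounds the whole cost of adding a piece.

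Because heavy children come first in the numbering, the successive current sets on a path are nested intervals. Every scope created is one of these sets or the difference of two of them. This proves (a).

*Running time.* For each piece of size $s$, charge $1+\log(L/s)$ to each of its vertices. A given vertex lies in pieces of sizes $1=s_0\le s_1\le\cdots\le s_{k-1}$. Here $k=O(\log n)$, since the subtree of a light child has at most half the size of its parent's subtree. With $s_k=n$, the piece of size $s_i$ is added on a path with $L=s_{i+1}$. The total charge to the vertex is therefore
$$\sum_{i=0}^{k-1}\Bigl(1+\log\frac{s_{i+1}}{s_i}\Bigr)=k+\log n=O(\log n).$$

Initializing, closing and reading out take $O(L)$ time per path, and the values of $L$ sum to $O(n\log n)$. To obtain the sorted arrays, sort $V$ once by $\delta$ and once by $\theta$. In each order, append every vertex to the lists of the $O(\log n)$ heavy paths whose top subtrees contain it. □

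**Theorem 2** The $p$-coverage problem on a tree with $n$ vertices and $\ell$ leaves can be solved deterministically in $O(\min\{p,\ell\}^2\,n\log n)$ time.

**Proof** If $p>\ell$, take $T$ as in Lemma 7 and put $K=4\ell+2$. Otherwise put $T=\emptyset$ and $K=p$. In both cases $K=O(\min\{p,\ell\})$. Also, some optimal solution $S^*$ satisfies $|e^*(I)|\le K$ for all intervals $I$, where
$$e^*(W)=|S^*\cap W|-|T\cap W|.$$
By Lemma 8(a), $|e^*(W)|\le2K$ for every scope $W$ in the program.

Go through the program, and for each table $g$ compute numbers $\hat g(e)$ for the integers $e\in[-2K,2K]$. Let $W$ be the scope of $g$.

- If $g$ is explicit or identically $\infty$, let $\hat g(e)$ be the minimum of $g(S)$ over $S\subseteq W$ with $|S|-|T\cap W|=e$. An empty minimum is $\infty$.
- If $g=g_1\oplus g_2$, let $\hat g(e)=\min\{\hat g_1(e),\hat g_2(e)\}$.
- If $g=g_1\otimes g_2$, let $\hat g(e)=\min\{\hat g_1(e_1)+\hat g_2(e_2):e_1+e_2=e,\ |e_1|,|e_2|\le2K\}$.

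This takes $O(K^2n\log n)$ time. The following statements hold by induction along the program.

(i) If $\hat g(e)$ is finite, there is a set $S\subseteq W$ with $|S|-|T\cap W|=e$ and $g(S)\le\hat g(e)$.

(ii) $\hat g(e^*(W))\le g(S^*\cap W)$.

Both are clear for explicit tables and for tables that are identically $\infty$. For a sum, (i) follows by taking the set belonging to the smaller entry, and (ii) by taking the minimum of the two inequalities. For a product with scopes $W_1$ and $W_2$, (i) follows by taking the union of the two sets. Statement (ii) follows because $e^*(W)=e^*(W_1)+e^*(W_2)$, and all three numbers lie in $[-2K,2K]$.

Choose $e\le p-|T|$ that minimizes $\hat H(e)$. If this value is finite, (i) gives a feasible set of cost at most $\hat H(e)$. If $S^*\ne\emptyset$, (ii) gives $\hat H(e)\le f(S^*)$. Hence the better of this set and the empty set is optimal.

The set is recovered by following the minimizing choices backwards, stopping at explicit tables and at empty scopes. The two branches of a product have disjoint scopes, so no table with a non-empty scope is visited twice. □

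## 6. A lower bound

Spoerhase (2010) proves an $\Omega(n\log n)$ bound for one facility on trees with many leaves, and asks whether paths allow faster algorithms. We adapt his device of paired clients to the line, and use setup costs to handle every $p$.

We need the theorem of Ben-Or (1983): an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $N$ connected components has depth $\Omega(\log N)-O(m)$. The algorithms above fit this model, since they apply only arithmetic operations and comparisons to the real data.

**Theorem 3** For every $p$ with $1\le p\le n$, an algebraic computation tree for the $p$-coverage problem on the real line has depth $\Omega(n\log n)$. This holds even if the points are $1,\ldots,n$, given in this order.

**Proof** Let $m=\lfloor n/3\rfloor\ge2$, and let $x_1,\ldots,x_m$ be real numbers in $[m+1,2m]$. Give the *middle* points $m+1,\ldots,2m$ setup cost $3m$, radius $n$ and penalty $10m$. All other points have setup cost $10m$. For $i=1,\ldots,m$, give point $i$ radius $x_i-i$ and give point $2m+i$ radius $2m+i-x_i$, both with penalty 1. Any remaining points have radius and penalty zero.

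A middle point $j$ covers client $i$ exactly when $j\le x_i$. It covers client $2m+i$ exactly when $j\ge x_i$. Thus
$$f(\{j\})=4m-|\{i:x_i=j\}| .$$
Every set other than a single middle point costs at least $6m$. So, for every $p\ge1$, the optimal value is $4m$ exactly when no $x_i$ is an integer.

The vectors in $[m+1,2m]^m$ with this property form a set with $(m-1)^m$ components. Checking the range of the $x_i$, building the instance and evaluating a returned solution take $O(n)$ operations. The bound now follows from Ben-Or's theorem. □

For $p=1$ the construction also works with all setup costs zero. A facility outside the middle then leaves at least $m$ of the paired clients uncovered, so the optimal value is $m$ exactly when no $x_i$ is an integer.

## 7. Concluding remarks

In the algebraic computation tree model, the $p$-coverage problem on the real line has complexity $\Theta(n\log n)$ for every $p\ge1$. In the worst case, the bound on the number of facilities therefore costs only a constant factor. The same tight bound holds for trees with at most a fixed number of leaves, and for all trees when $p$ is fixed.

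Our line algorithm solves the problem for one prescribed bound $p$, whereas that of Van Hoesel and Wagelmans (1991) also produces solutions for all smaller bounds. We do not know whether all these optimal values can be obtained in $O(n\log n)$ time. We also leave open whether the factor $\min\{p,\ell\}^2$ in Theorem 2 can be made linear.
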